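# Rank Regressions with Heavy-Tailed Regressors: Exact Rates and a Necessary and Sufficient Condition for the Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the maximum rank correlation estimator, monotone rank estimators with bounded scores, and pairwise-difference rank estimators, with no moment conditions on the regressors. We assume a smooth monotone response model, a Lipschitz and locally positive conditional density of the index, and a domination condition. The last says that the relevant tails are those of the regressors in a slab where the true index is bounded. Under these assumptions we find the exact rate of convergence. It is never slower than $n^{-1/2}$, and in logit and probit models it cannot be improved even when the link is known. The main theorem states that the nonparametric bootstrap is consistent if and only if the regressors in the slab satisfy the Hahn–Klass condition for attraction to the normal law. For independent regressors whose densities have power tails, bootstrap consistency and asymptotic normality both hold exactly when every irrelevant regressor has tail index at least 2 and any two relevant regressors have tail indices summing to at least 1.

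JEL Classifications: C12, C14

Keywords: Rank Estimators, Bootstrap, Heavy Tails, Domain of Attraction, U-Processes

## 1 Introduction

Rank estimators recover the coefficients of a linear index from comparisons between observations. They are designed for models of the form

$$Y=\Lambda(X'\beta_0,\varepsilon),$$

where $\Lambda$ is unknown and monotone, and $\varepsilon$ is independent of $X$. The Maximum Rank Correlation estimator (MRC) of Han (1987) maximizes Kendall's correlation between $Y$ and $X'\beta$. Related methods are the Monotone Rank estimator (MR) of Cavanagh and Sherman (1998) and, for the transformation model, the Pairwise-Difference Rank estimators (PDR3 and PDR4) of Abrevaya (2003).

These estimators need neither a bandwidth nor moments of $\varepsilon$. Sherman (1993) proved that MRC is asymptotically normal, and Subbotin (2007) proved that the nonparametric bootstrap is consistent for the whole class. Fan, Han, Li and Zhou (2020) extended the normal theory to a growing number of regressors.

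Much less is known about heavy tails in the regressors. Subbotin's primitive conditions require three moments of every regressor except the one whose coefficient is normalized. In his simulations the bootstrap does about as well with a Student(1.5) regressor as with a normal one. That design can be brought under his conditions by normalizing the coefficient of the Student regressor. This device fails if two regressors have heavy tails, or if the coefficient in question is zero, which is the usual null hypothesis.

This paper determines when the bootstrap works. Write $X=(W,V)$ and $\beta_0=(\theta_0,1)$. Let $W^\circ$ have the law of $W$ given that $X'\beta_0$ lies in a fixed bounded interval, and put

$$\Psi(\delta)=E\left[1\wedge(\delta'W^\circ)^2\right].\tag{1}$$

We impose smoothness and nondegeneracy conditions, and we assume that $W^\circ$ dominates the tails that can affect the criterion (Assumptions 1–3). The tails of $W^\circ$ itself are unrestricted and may differ across directions. We prove the following.

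1. The estimator $\theta_n$ satisfies $n\Psi(\theta_n-\theta_0)=O_p(1)$, and this order is exact. In logit and probit models no estimator has a better rate.
2. The bootstrap is consistent if and only if $P(|\delta'W^\circ|>1)=o(\Psi(\delta))$ as $\delta\to0$. In that case $\theta_n$ is asymptotically normal.
3. The vector $n^{1/2}(\theta_n-\theta_0)$ has a nonsingular normal limit if and only if $E|W^\circ|^2<\infty$.

Conditioning on the index can make tails much lighter, because a large relevant regressor must be offset by another one. For example, the usual theory holds for any number of independent Cauchy regressors with nonzero coefficients. A single irrelevant Student(1.5) regressor, independent of the others, makes the bootstrap inconsistent.

The closest precedents concern other statistics. For the sample mean, failure of the bootstrap under heavy tails and its connection with the normal domain of attraction are due to Athreya (1987), Knight (1989), Giné and Zinn (1989) and Hall (1990). Davis, Knight and Liu (1992) and Davis and Wu (1997) studied fast rates, Poisson limits and the bootstrap for parametric M-estimators with infinite-variance regressors. The special role of observations with a bounded index appears in Park and Phillips (2000), for binary choice with integrated regressors. We know of no corresponding results for rank estimators.

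Our rate proof bounds the variance of the Hájek projection by the population loss, as in Clémençon, Lugosi and Vayatis (2008). The necessity proof cannot rely on a limit distribution, since we do not assume that one exists. Instead we plant a fixed number of extreme observations in the sample. This is a contiguous change of measure, yet it shrinks the bootstrap distribution. The use of contiguous alternatives to detect bootstrap failure goes back at least to Beran (1997).

Section 2 presents the general theory and Section 3 applies it to specific designs. Section 4 concludes. All proofs are in the Appendix.

## 2 Asymptotic Theory without Moment Conditions

### 2.1 The Class of Estimators and the Assumptions

Let $Z_i=(Y_i,X_i)$ be i.i.d., with $X=(W,V)\in\mathbb R^d\times\mathbb R$ and $d$ fixed. The true index is $T=V+\theta_0'W$, and the conditional law of $Y$ given $X$ is $F_T$. The parameter $\theta_0$ is an interior point of $\Theta\subset\mathbb R^d$. We write $\lesssim$ for inequality up to a constant and $\asymp$ for such inequalities in both directions.

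The criterion function is

$$G_n(\theta)=\frac{(n-m)!}{n!}\sum_{i_1,\dots,i_m\ \mathrm{distinct}}s(Y_{i_1},\dots,Y_{i_m})\,\mathbf 1\Big\{\sum_{k=1}^m c_k(V_{i_k}+\theta'W_{i_k})>0\Big\},$$

where $|s|\le1$, $c_1=1$, $|c_2|\ge1$ and $\sum_k c_k=0$. The standard estimators are as follows.

| Estimator | $(c_1,\dots,c_m)$ | $s$ |
|---|---|---|
| MRC | $(1,-1)$ | $\operatorname{sign}(y_1-y_2)$ |
| MR, increasing $S$ with values in $[0,1]$ | $(1,-1)$ | $S(y_1)-S(y_2)$ |
| MR with ranks | $(1,-1,0)$ | $\mathbf 1\{y_1>y_3\}-\mathbf 1\{y_2>y_3\}$ |
| PDR3 | $(1,-2,1)$ | $\mathbf 1\{y_1>y_2\}-\mathbf 1\{y_2>y_3\}$ |
| PDR4 | $(1,-1,-1,1)$ | $\mathbf 1\{y_1>y_2\}-\mathbf 1\{y_3>y_4\}$ |

The estimator $\theta_n$ is any measurable maximizer of $G_n$ over $\Theta$ up to $o_p(n^{-1})$. Its bootstrap version $\hat\theta_n$ is defined in the same way from $n$ draws with replacement. Stochastic orders for bootstrap quantities refer to the joint law of the sample and the draws.

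The first three rows are affine transformations of the usual criteria, apart from tied indices. Under Assumption 2 below, the number of tied pairs of distinct observations is almost surely bounded, uniformly in $\theta$ and $n$. The $o_p(n^{-1})$ allowance therefore absorbs the difference.

Define $\kappa(t_1,\dots,t_m)=\int s\,dF_{t_1}\cdots dF_{t_m}$.

**Assumption 1** *(a) The laws $F_t$ are mutually absolutely continuous. The map $t\mapsto F_t$ is differentiable in total variation, with a bounded and uniformly continuous derivative.*

*(b) For each $k$, the function $c_k\kappa$ is nondecreasing in $t_k$. Also $\kappa\cdot\sum_k c_kt_k\ge0$ everywhere. There is a bounded open interval $I$ such that $|\kappa|\gtrsim|\sum_k c_kt_k|$ on $I^m$.*

Suppose, for example, that $Y=\Lambda(T+\varepsilon)$, where $\varepsilon$ has a positive, absolutely continuous density with an integrable derivative. Then Assumption 1 holds for MRC and for MR with ranks whenever $\Lambda$ is nondecreasing and nonconstant. It holds for MR if, in addition, $S\circ\Lambda$ is nonconstant, and for PDR3 and PDR4 if $\Lambda$ is strictly increasing. In each case $\kappa$ vanishes where $\sum_k c_kt_k=0$, and $\partial_1\kappa$ is positive and continuous. This covers binary choice, censored regression and transformation models.

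**Assumption 2** *The index $T$ has a conditional density $f(t|w)$ given $W=w$ that is Lipschitz in $t$, uniformly in $w$. There is a bounded set $\mathcal W$ such that $P(W\in\mathcal W)>0$, the matrix $\operatorname{Var}(W|W\in\mathcal W)$ is nonsingular, and $\inf_{I\times\mathcal W}f>0$.*

Fix a compact interval $J\subset I$ of positive length. We call $\{T\in J\}$ the *slab*. Let $W^\circ$ have the law of $W$ given $T\in J$, and define $\Psi$ by (1).

For $m$ independent observations put

$$D=\sum_k c_kT_k,\qquad B=\sum_k c_kW_k .$$

At $\theta=\theta_0+\delta$, the indicator in the criterion is $\mathbf 1\{D+\delta'B>0\}$. For $j=1,2$, let $\tau_j=T_j-D/c_j$ be the value of $T_j$ that would make $D$ zero. Set

$$\rho_j=f(\tau_j|W_j)+\sup_{0<|r|\le1}\frac{|f(\tau_j+r|W_j)-f(\tau_j|W_j)|}{|r|},\qquad \rho=\rho_1+\rho_2 .$$

By Assumption 2, $\rho$ is bounded.

**Assumption 3** *There are a constant $C$ and a random variable $\xi\ge1$ with $E\xi^2<\infty$ such that, for all $u\in\mathbb R^d$,*

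$$E\big[\rho\,\mathbf 1\{|u'B|>1\}\big]+P\big(|u'B|\ge 1\vee|D|\big)\le C\,H(u),\tag{2}$$

*where $H(u)=P(C|u'W^\circ|>1)+P(|u|\xi>1)$.*

The first term in (2) measures how often the regressors are large when a comparison is nearly tied. The second bounds the probability that the perturbation $u$ reverses a comparison that is far from tied. The assumption says that, apart from a square-integrable component, both are controlled by the tails in the slab. It is automatic when $E|W|^2<\infty$. Section 3 verifies it for three classes of heavy-tailed designs.

### 2.2 Rates of Convergence

The function $\Psi^{1/2}$ satisfies the triangle inequality, and $\Psi(\delta)\gtrsim1\wedge|\delta|^2$. Measured by $\Psi$, the rate is the same for all tails.

**Theorem 1** *Under Assumptions 1–3,*

$$n\Psi(\theta_n-\theta_0)=O_p(1),\qquad n\Psi(\hat\theta_n-\theta_n)=O_p(1).$$

*There is no subsequence along which $n\Psi(\theta_n-\theta_0)\to0$ in probability.*

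Thus the rate is always at least $n^{-1/2}$. If $\Psi(\delta)\asymp|\delta|^a$ near zero, it is exactly $n^{-1/a}$.

The next result shows that this rate is optimal when the response becomes uninformative at extreme values of the index. Its condition holds if the Fisher information of $F_t$ is $O((1+|t|)^{-2})$, as in logit and probit models.

**Theorem 2** *Let Assumptions 1–3 hold. Suppose that the Hellinger distance between $F_t$ and $F_{t+v}$ is at most $C|v|/(1+|t|)$ for all $t$ and $v$. Then there is $c>0$ such that, whenever $n\Psi(\delta)\le c$, every estimator $\tilde\theta$ satisfies*

$$\max_{\theta\in\{\theta_0,\theta_0+\delta\}}P_\theta\big\{\Psi(\tilde\theta-\theta)\ge\Psi(\delta)/4\big\}\ge1/4 .$$

*The family $(F_t)$ and the law of $X$ are held fixed, and $\tilde\theta$ may depend on them.*

### 2.3 Consistency of the Bootstrap

Let $\mathcal C$ be the class of measurable convex subsets of $\mathbb R^d$, and let $\hat P$ denote probability conditional on the sample. We call the bootstrap *consistent* if

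$$\sup_{A\in\mathcal C}\big|\hat P(\hat\theta_n-\theta_n\in A)-P(\theta_n-\theta_0\in A)\big|=o_p(1).$$

We call $\theta_n$ *asymptotically normal* if its law is within $o(1)$ of some normal law, uniformly over $\mathcal C$. That law may depend on $n$. Neither definition requires a choice of normalization.

**Theorem 3** *Let Assumptions 1–3 hold.*

*(a) The bootstrap is consistent if and only if*

$$\lim_{\delta\to0}\ \frac{P(|\delta'W^\circ|>1)}{E[1\wedge(\delta'W^\circ)^2]}=0.\tag{3}$$

*(b) If (3) holds, then $\theta_n$ is asymptotically normal with center $\theta_0$.*

*(c) The vector $n^{1/2}(\theta_n-\theta_0)$ has a nonsingular normal limit if and only if $E|W^\circ|^2<\infty$.*

For a centered random vector, (3) is the condition of Hahn and Klass (1980) for its matrix-normalized sums to be asymptotically normal. For $d=1$ it is Lévy's classical condition. It allows an infinite variance. The bootstrap then reproduces a normalization that is faster than $n^{1/2}$ in some directions, and the user does not need to know this normalization.

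## 3 Examples

### 3.1 Regressors with Arbitrary Tails

**Proposition 4** *Let Assumption 2 hold, and write $W=(W_a,W_b)$, where either part may be absent. If $E|W_a|^2<\infty$ and $P(T\in J|W_b)$ is bounded away from zero, then Assumption 3 holds.*

In particular, $W_b$ may be a vector of irrelevant regressors that is independent of $(W_a,V)$ and has any tails at all.

### 3.2 Independent Regressors with Power Tails

Let the components $X^{(1)},\dots,X^{(d+1)}=V$ be independent, with positive continuous densities satisfying

$$p_l(x)\lesssim(1+|x|)^{-1-\alpha_l},\qquad \alpha_l>0.$$

When $\alpha_l\le2$, assume the reverse inequality as well. Assume also that $p_{d+1}$ is differentiable and that $|p_{d+1}'|$ obeys the same upper bound as $p_{d+1}$. Student and normal densities qualify.

Call a regressor *relevant* if its true coefficient is nonzero. Let $i$ be a relevant regressor with the smallest tail index. For $l\ne i$ put

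$$a_l=\begin{cases}1+\alpha_i+\alpha_l&\text{if $l$ is relevant},\\ \alpha_l&\text{otherwise}.\end{cases}$$

**Theorem 5** *In this design, let Assumption 1 hold. Then Assumptions 2 and 3 hold. Write $\beta_n=(\theta_n,1)$ and $\epsilon_{nl}=\beta_{nl}/\beta_{ni}-\beta_{0l}/\beta_{0i}$.*

*(a) The error $\epsilon_{nl}$ is $O_p(n^{-1/2})$ if $a_l>2$, is $O_p((n\log n)^{-1/2})$ if $a_l=2$, and is $O_p(n^{-1/a_l})$ if $a_l<2$. In the last case there is $C$ such that*

$$\liminf_n P\big(n^{1/a_l}|\epsilon_{nl}|>x\big)\ge\exp(-Cx^{a_l})\quad\text{for all }x\ge1.\tag{4}$$

*(b) The following are equivalent:*

- *the bootstrap is consistent;*
- *$\theta_n$ is asymptotically normal;*
- *every irrelevant regressor has $\alpha_l\ge2$, and any two distinct relevant regressors have $\alpha_l+\alpha_{l'}\ge1$.*

### 3.3 Jointly Heavy-Tailed Regressors

**Theorem 6** *Let Assumption 1 hold. Suppose that $X$ has a density $p(x)\asymp(1+|x|)^{-d-1-\alpha}$ with $\alpha>0$ and $|\partial p/\partial x_{d+1}|\lesssim p$, as a multivariate Student law does. Then Assumptions 2 and 3 hold. Bootstrap consistency and asymptotic normality are each equivalent to $\alpha\ge1$. The exact rate is $n^{-1/2}$ for $\alpha>1$, $(n\log n)^{-1/2}$ for $\alpha=1$, and $n^{-1/(1+\alpha)}$ for $\alpha<1$.*

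### 3.4 The Student Design at a Zero Coefficient

In Subbotin's heavy-tailed experiments, $W$ is Student(1.5) and $V$ is an independent normal variable. By Theorem 5, the bootstrap is consistent at every $\theta_0\ne0$, including the simulated value $\theta_0=1$. At $\theta_0=0$ the rate is $n^{-2/3}$ and the bootstrap is inconsistent.

To describe the limit at zero, define

$$\varphi(y,t;v)=\sum_{k=1}^mE\big[s\cdot(\mathbf 1\{D+c_kv>0\}-\mathbf 1\{D>0\})\,\big|\,Y_k=y,\ T_k=t\big].$$

This is the limiting change in $nG_n$ when the index of one observation moves from $t$ to $t+v$.

**Theorem 7** *Let Assumptions 1 and 2 hold with $d=1$, $\theta_0=0$, and $W$ independent of $V$. Suppose that $x^\alpha P(\pm W>x)\to\pi_\pm$, where $0<\alpha<2$ and $\pi_++\pi_->0$. Let $(w_k)$ be the points of a Poisson process whose intensity gives mass $\pi_\pm x^{-\alpha}$ to $\pm(x,\infty)$. Mark them with independent copies $(Y_k,T_k)$ of $(Y,T)$. Then*

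$$M(h)=\lim_{\epsilon\downarrow0}\sum_{|w_k|>\epsilon}\varphi(Y_k,T_k;hw_k)$$

*exists in probability, uniformly on compact sets. It has a unique maximizer almost surely, and $n^{1/\alpha}\theta_n$ converges in distribution to that maximizer.*

## 4 Conclusion

Under Assumptions 1–3, the law of the regressors in a slab determines both the rate of a rank estimator and the consistency of its bootstrap. Heavy tails in the slab make the estimator more precise. They invalidate the bootstrap exactly when (3) fails. Since the slab depends on the true coefficients, the same regressors can be harmless at one parameter value and make the bootstrap inconsistent at another.

Three questions remain open. We have not treated designs that violate Assumption 3. We have shown that asymptotic normality itself requires (3) only in the designs of Theorems 5 and 6. Finally, we have not constructed confidence intervals with a prescribed level at the fast rate when (3) fails.

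## 5 Appendix

Section 5.1 collects the bounds used throughout. Sections 5.2 and 5.3 prove the results of Sections 2 and 3.

The letters $c$ and $C$ denote positive constants that may change from line to line, and $\|\cdot\|$ is the $L^2(P)$ norm. We identify an observation with $z=(y,t,w)$. Put $\delta_n=\theta_n-\theta_0$, $\hat\delta_n=\hat\theta_n-\theta_0$, and

$$\chi(x)=\mathbf 1\{D+x>0\}-\mathbf 1\{D>0\},\qquad M_n(\delta)=n[G_n(\theta_0+\delta)-G_n(\theta_0)].$$

The bootstrap version of $M_n$ is $\hat M_n$. The population loss and the projection of the kernel are

$$\Delta(\delta)=-E[s\chi(\delta'B)]=E|\kappa\chi(\delta'B)|,\qquad \psi_\delta(z)=\sum_kE[s\chi(\delta'B)\,|\,Z_k=z].$$

The second formula for $\Delta$ uses the sign condition in Assumption 1(b).

### 5.1 Main Tools of Proof

#### 5.1.1 The Function $\Psi$

Directly from (1), $\Psi$ is continuous, even and nondecreasing along rays. Also $\Psi(\lambda\delta)\le\lambda^2\Psi(\delta)$ for $\lambda\ge1$. By Minkowski's inequality, $\Psi^{1/2}$ is subadditive.

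**Lemma 8** *(a) If $B^\circ$ is bounded and independent of $W^\circ$, then*

$$E\big[1\wedge(\delta'(W^\circ+B^\circ))^2\big]\gtrsim\Psi(\delta)\gtrsim1\wedge|\delta|^2.$$

*(b) We have $H(\delta)\le\int_0^12rH(\delta/r)\,dr\lesssim\Psi(\delta)$.*

*(c) For all small $r>0$ there is a nonsingular matrix $A(r)$ with columns in $\{\Psi\le r\}$ such that $\{\Psi\le r\}\subset A(r)[-1,1]^d$. Moreover, $\Psi(A(r)h)\asymp r$ for $|h|=1$.*

**Proof.** (a) The law of $W^\circ$ dominates a positive multiple of the law of $W$ restricted to $\mathcal W$. By the variance condition, the left side is $\gtrsim|\delta|^2$ for small $\delta$. Monotonicity along rays extends this to the bound $1\wedge|\delta|^2$. Taking $B^\circ=0$ gives the second inequality. The first follows because $\Psi(\delta)$ is at most twice the left side plus $C(1\wedge|\delta|^2)$.

(b) The first inequality holds by monotonicity. The integral equals $\Psi(C\delta)+E[1\wedge|\delta|^2\xi^2]$, so (a) gives the second.

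(c) For small $r$, the set $\{\Psi\le r\}$ is a compact neighborhood of zero. Choose $d$ columns in it that maximize the absolute determinant. Cramer's rule gives the inclusion. If $|h|=1$, subadditivity gives $\Psi(A(r)h)\le d^2r$. The vector $2\sqrt d\,h$ lies outside the unit cube, so $4d\,\Psi(A(r)h)>r$. ∎

#### 5.1.2 The Population Criterion

We use two facts about the law of $D$.

First, for $j=1,2$, let $\mathcal F_j$ be generated by $W_j$ and all $Z_k$ with $k\ne j$. The variables $B$, $\tau_j$ and $\rho_j$ are $\mathcal F_j$-measurable. Given $\mathcal F_j$, the density of $D$ at $r$ is $f(\tau_j+r/c_j|W_j)/|c_j|$. It is bounded, and it is at most $\rho_j$ for $|r|\le1$.

Let $q_j(r)$ be this density multiplied by the integral of $s$ over its $j$th argument with respect to $F_{\tau_j+r/c_j}$. For $\mathcal F_j$-measurable $x$,

$$E[s\chi(x)|\mathcal F_j]=\int_{-x}^0q_j(r)\,dr.\tag{5}$$

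The function $q_j$ is uniformly bounded and Lipschitz, and $\int|q_j|\le1$. For $|r|\le1$,

$$|q_j(0)|\le\rho_j,\qquad |q_j(r)-q_j(0)|\lesssim\rho_j|r|.\tag{6}$$

When conditioning on $Z_k$, we apply these facts with some $j=j(k)\in\{1,2\}\setminus\{k\}$.

Second, there is $r_0\in(0,1)$ with $J+[-2r_0,2r_0]\subset I$ and the following property. For $t\in J$ and $w_2,\dots,w_m\in\mathcal W$,

$$P\big(D\in dr,\ T_2,\dots,T_m\in I\,\big|\,T_1=t,\ W_k=w_k\text{ for }k\ge2\big)\ge c\,dr\quad\text{on }[-r_0,r_0].\tag{7}$$

To see this, confine $T_3,\dots,T_m$ to a small neighborhood of $t$. Since $\sum_k c_k=0$, the value of $T_2$ giving $D=r$ is then close to $t$. All the conditional densities are bounded below there.

**Lemma 9** *(a) $E[\rho\,(1\wedge(\delta'B)^2)]+E[(1\wedge|D|)\mathbf 1\{|D|\le|\delta'B|\}]\lesssim\Psi(\delta)$.*

*(b) $\Delta(\delta)\asymp\Psi(\delta)$.*

*(c) For every event $\mathcal E$ and every $k$, $\|P(\mathcal E|Z_k)\|^2\lesssim E[(1\wedge|D|)\mathbf 1_{\mathcal E}]$.*

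**Proof.** (a) For the first term, apply (2) with $u=\delta/r$, integrate against $2r\,dr$, and use Lemma 8(b). In the second term, the part with $|D|\le1$ is bounded by the first term, by conditioning on $\mathcal F_1$. The part with $|D|>1$ is at most $CH(\delta)$.

(b) By Assumption 1, $\kappa$ is Lipschitz and vanishes when $D=0$. Hence $|\kappa|\lesssim1\wedge|D|$, and (a) gives the upper bound. By (7) and Assumption 1(b),

$$\Delta(\delta)\gtrsim E\big[(1\wedge(\delta'B)^2)\,\mathbf 1\{T_1\in J,\ W_2,\dots,W_m\in\mathcal W\}\big].$$

Lemma 8(a) now gives the lower bound.

(c) Put $e=E[(1\wedge|D|)\mathbf 1_{\mathcal E}|Z_k]$. Since $D$ has a bounded density given $Z_k$, we have $P(\mathcal E|Z_k)\le Cr+e/r$ for $0<r\le1$. Minimizing over $r$ gives $P(\mathcal E|Z_k)\lesssim\sqrt e$. ∎

The next lemma describes the influence of one observation. Moving an observation in the slab lowers the criterion on average, but raises it with probability bounded away from zero.

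**Lemma 10** *(a) We have $|\varphi(y,t;v)|\lesssim1\wedge|v|$, and $\partial_v\varphi$ is uniformly bounded and Lipschitz in $v$. Moreover, $\psi_\delta(y,t,w)=\varphi_\delta(y,t;\delta'w)$ for a function $\varphi_\delta$ satisfying*

$$\sup_{y,t,v}\big(|\varphi_\delta-\varphi|+|\partial_v\varphi_\delta-\partial_v\varphi|\big)\lesssim E[1\wedge|\delta'W|].$$

*(b) For $t\in J$, $\int\varphi(y,t;v)F_t(dy)\le-c(1\wedge v^2)$.*

*(c) There is $c_*>0$ such that, for all $t\in J$ and $v>0$,*

$$F_t\{y:\varphi(y,t;v)\ge c_*(1\wedge v)\}\ge c_*,\qquad F_t\{y:\partial_v\varphi(y,t;0)\ge c_*\}\ge c_*.$$

**Proof.** (a) Define $\varphi_\delta$ as $\varphi$, with $c_kv$ replaced by $c_kv+\sum_{l\ne k}c_l\delta'W_l$. All the claims follow from (5) and the properties of $q_j$.

(b) After integration over $y$, every term of $\varphi$ is nonpositive. By (7), the term $k=1$ is at most $-c(1\wedge v^2)$.

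(c) Fix a large $t^*$ and integrate $\varphi(\cdot,t;v)$ against $F_{t^*}$. The $k$th term becomes $E[\kappa^*\chi(c_kv)|T_k=t]$, where $\kappa^*$ is $\kappa$ with its $k$th argument replaced by $t^*$. Terms with $c_k=0$ vanish.

The function $\kappa^*$ has the sign of $D+c_k(t^*-t)$, or is zero. The integrand can therefore be negative only when $v>t^*-t$ and $|D|\ge|c_k|(t^*-t)$. The probability of the latter event tends to zero as $t^*\to\infty$, uniformly in $t\in J$.

For $k=1$, consider the event that $T_2,\dots,T_m\in I$ and $-(r_0\wedge v)<D\le0$. On this event, monotonicity gives

$$\kappa^*\ge\kappa(t+2r_0,T_2,\dots,T_m)\ge cr_0.$$

By (7), the event contributes at least $c(1\wedge v)$, with $c$ independent of $t^*$. Hence, for one fixed $t^*$,

$$\int\varphi(y,t;v)F_{t^*}(dy)\gtrsim1\wedge v\qquad(t\in J,\ v>0).$$

Since $|\varphi|\lesssim1\wedge v$, it follows that $F_{t^*}\{\varphi\ge c(1\wedge v)\}\ge c$.

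Sets whose $F_{t^*}$-measure is bounded below also have $F_t$-measure bounded below, uniformly in $t\in J$. Otherwise we could find such sets $A_l$ and points $t_l\to t$ with $F_{t_l}(A_l)\to0$. Continuity in total variation would give $F_t(A_l)\to0$, contradicting $F_{t^*}\ll F_t$. This proves the first inequality. For the second, take a small fixed $v$, use $\varphi/v=\partial_v\varphi(y,t;0)+O(v)$, and decrease $c_*$. ∎

#### 5.1.3 Bounds on the Empirical Processes

Call a class of functions *Euclidean* for an envelope $L$ if its covering numbers in $L^1(\mu)$ at radius $\epsilon\int L\,d\mu$ are bounded by a polynomial in $1/\epsilon$, uniformly in $\mu$ (Nolan and Pollard (1987)). Sums of Euclidean classes are Euclidean. Applying the definition to product measures shows that the property survives integrating out arguments, with the integrated envelope. Applying it to $L\,d\mu$ gives the corresponding $L^2$ covering bound.

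Suppose a class is Euclidean for $L$ and is also bounded by $L_0$. Theorem 2.14.1 of van der Vaart and Wellner (1996) applies, with an entropy integral up to $x$ that is $O(\sqrt x)$. Together with the Cauchy–Schwarz inequality, it gives

$$E\sup_g\Big|\sum_{i\le n}(g(Z_i)-Eg)\Big|\lesssim\sqrt n\,\big(\|L\|\,\|L_0\|\big)^{1/2}.\tag{8}$$

For $n'$ draws with replacement from the sample, still centered at $Eg$, the same bound holds with $\sqrt n$ replaced by $\sqrt{n'}+n'/\sqrt n$. To see this, center first at the sample mean and apply (8) conditionally.

We also use the following result. The sample version is from Sherman (1994, Corollaries 4 and 8), and both versions are contained in Lemma 8 of Subbotin (2007).

> Consider a uniformly bounded Euclidean class of symmetric $P$-degenerate kernels of order $k\ge2$. The suprema of the sample and bootstrap U-statistics over the class are $O_p(n^{-k/2})$. For $k=2$ they are $o_p(n^{-1})$ over any sequence of subclasses on which $Eg(Z_1,Z_2)^2+|Eg(Z_1,Z_1)|\to0$ uniformly.

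**Lemma 11** *Put $\mathbb S_n(\delta)=\sum_i(\psi_\delta(Z_i)-E\psi_\delta)$. Then*

$$M_n(\delta)=-n\Delta(\delta)+\mathbb S_n(\delta)+R_n(\delta),\tag{9}$$

*where $\sup_\delta|R_n|=O_p(1)$, and $R_n=o_p(1)$ uniformly on any shrinking neighborhood of zero. The class $\{\psi_\delta:\Psi(\delta)\le r\}$ is Euclidean, uniformly in $r$, for an envelope of norm $O(\sqrt r)$. Finally,*

$$E\sup_\delta\frac{|\mathbb S_n(\delta)|}{(1+n\Psi(\delta))^{3/4}}\lesssim1.\tag{10}$$

*The same statements hold for the bootstrap, with the same $\Delta$ and $\psi_\delta$.*

**Proof.** Half-spaces form a VC class, so the kernels $s\chi(\delta'B)$ are Euclidean. Formula (9) is the Hoeffding decomposition relative to $P$. Following Subbotin, we use this decomposition for the bootstrap sample too.

Since $D\ne0$ almost surely, $E|\chi(\delta'B)|\to0$ as $\delta\to0$. This remains true when two arguments of the kernel coincide. In that case either all the merged coefficients vanish and $\chi=0$, or $D$ still has a density. The quoted result gives the bounds on $R_n$.

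Let $r$ be small, and let $u_1,\dots,u_d$ be the columns of $A(r)$. For $\Psi(\delta)\le r$, the kernel vanishes outside

$$\mathcal E=\bigcup_l\{|D|\le d\,|u_l'B|\}.$$

These kernels are Euclidean for $\mathbf 1_{\mathcal E}$, with constants depending only on $d$. Their projections are Euclidean for $\sum_kP(\mathcal E|Z_k=\cdot)$, which has norm $O(\sqrt r)$ by Lemma 9(a) and (c). For larger $r$, use a constant envelope.

By (8), the expected supremum of $|\mathbb S_n|$ over $\{n\Psi\le2^l\}$ is $O(2^{l/2})$. Summing over dyadic shells gives (10). ∎

### 5.2 Proofs of Theorems in Section 2

Since $M_n(\delta_n)\ge-o_p(1)$, Lemmas 9(b) and 11 give

$$n\Psi(\delta_n)\le O_p(1)\,(1+n\Psi(\delta_n))^{3/4}.$$

The same holds for $\hat\delta_n$. Therefore

$$n\Psi(\delta_n)+n\Psi(\hat\delta_n)=O_p(1),\qquad |\delta_n|+|\hat\delta_n|=O_p(n^{-1/2}).\tag{11}$$

The next two lemmas apply along any subsequence of sample sizes.

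#### 5.2.1 When No Observation Is Influential

**Lemma 12** *Let the matrices $A_n$ satisfy $n\Psi(A_nh)\asymp1$ for $|h|=1$. Suppose that*

$$nP(|A_n'W^\circ|>\epsilon)\to0\quad\text{for every }\epsilon>0.\tag{12}$$

*Then there are matrices $\Gamma_n$, with eigenvalues bounded away from zero and infinity, such that the law of $A_n^{-1}\delta_n$ is within $o(1)$ of $N(0,\Gamma_n)$ uniformly over $\mathcal C$. The conditional law of $A_n^{-1}(\hat\delta_n-\delta_n)$ is within $o_p(1)$ of the same law.*

**Proof.** *Step 1: truncation.* Put $b=A_n'B$. The columns $u_l$ of $A_n$ are $O(n^{-1/2})$. By (12) and $E\xi^2<\infty$, we have $nH(Ku_l)\to0$ for every $K$. By (2) and Lemma 9(a), there is $\epsilon_n\to0$, with $\epsilon_n\ge n^{-1/4}$, such that

$$nE[\rho\mathbf 1\{|b|>\epsilon_n\}]\to0,\qquad nE[\rho|\bar b|^2]\lesssim1,\qquad\text{where }\bar b=b\mathbf 1\{|b|\le\epsilon_n\}.\tag{13}$$

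Fix $K$ and let $|h|\le K$. The part of the kernel $s\chi(h'b)$ with $|b|>\epsilon_n$ is supported on

$$\mathcal E=\{|b|>\epsilon_n,\ |D|\le K|b|\}.$$

Splitting at $|D|=1$ gives

$$E[(1\wedge|D|)\mathbf 1_{\mathcal E}]\le2E[\rho\mathbf 1\{|b|>\epsilon_n\}]+C\sum_lH(\sqrt dKu_l)=o(n^{-1}).\tag{14}$$

*Step 2: the loss is quadratic.* By (14), the event $|b|>\epsilon_n$ contributes $o(1)$ to $n\Delta(A_nh)$. On its complement, integrate over $T_1$. Writing $\dot\kappa=\partial_1\kappa(\tau_1,T_2,\dots,T_m)$, Assumption 1 gives

$$\kappa(\tau_1+r,T_2,\dots,T_m)f(\tau_1+r|W_1)=r\dot\kappa f(\tau_1|W_1)+\rho_1\,o(r),$$

where the $o(r)$ is uniform. By (13), uniformly in $|h|\le K$,

$$n\Delta(A_nh)=\tfrac12h'\Sigma_nh+o(1),\qquad\Sigma_n=nE[\dot\kappa f(\tau_1|W_1)\bar b\bar b'].$$

Since $\Delta\asymp\Psi$, the eigenvalues of $\Sigma_n$ are bounded away from zero and infinity for large $n$. Monotonicity along rays then gives

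$$\liminf_n\inf_{|h|\ge K}n\Psi(A_nh)\gtrsim K^2.$$

By (11), both $A_n^{-1}\delta_n$ and $A_n^{-1}\hat\delta_n$ are tight.

*Step 3: the projection is linear.* Define

$$\zeta_n(z)=\sum_kE[\bar b\,q_{j(k)}(0)\,|\,Z_k=z].$$

Because $\rho$ is bounded, (6) and (13) give $|\zeta_n|\lesssim\epsilon_n$ and $nE|\zeta_n|^2\lesssim1$. By (5) and (6), for $|h|\le K$,

$$|\psi_{A_nh}(z)-h'\zeta_n(z)|\le L_0(z):=\sum_kP(\mathcal E|Z_k=z)+CK^2\sum_kE[\rho|\bar b|^2|Z_k=z].$$

Lemma 9(c) and (14) show that the first sum has norm $o(n^{-1/2})$. By Jensen's inequality and (13), the second has norm $O(\epsilon_nn^{-1/2})$.

By Lemma 11, the class of these differences is Euclidean for an envelope of norm $O(n^{-1/2})$. Thus (8) and (9) give, uniformly in $|h|\le K$,

$$M_n(A_nh)=h'U_n-\tfrac12h'\Sigma_nh+o_p(1),\qquad U_n=\sum_i(\zeta_n(Z_i)-E\zeta_n).$$

The same expansion holds for $\hat M_n$, with the bootstrap sum $\hat U_n$. Compare each estimator with the maximizer of the corresponding quadratic. By tightness,

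$$A_n^{-1}\delta_n=\Sigma_n^{-1}U_n+o_p(1),\qquad A_n^{-1}(\hat\delta_n-\delta_n)=\Sigma_n^{-1}(\hat U_n-U_n)+o_p(1).\tag{15}$$

*Step 4: the variance is nonsingular.* Put $\Omega_n=n\operatorname{Var}\zeta_n$. Let $|h|=1$ and $\delta=A_nh$. By Step 3, $h'\Omega_nh=n\operatorname{Var}\psi_\delta+o(1)$.

Given $T$, draw $\tilde W$ from the conditional law of $W$, independently of $(Y,W)$. Since $Y$ and $W$ are independent given $T$,

$$2\operatorname{Var}\psi_\delta\ge E\big[\psi_\delta(Y,T,W)-\psi_\delta(Y,T,\tilde W)\big]^2.$$

Fix a small $\epsilon>0$ and restrict the expectation to the event

$$T\in J,\qquad\tilde W\in\mathcal W,\qquad|\delta'W|\le\epsilon,\qquad\partial_v\varphi(Y,T;0)\ge c_*.$$

On this event, for large $n$, Lemma 10(a) shows that the difference is at least $c_*|\delta'(W-\tilde W)|/2$ in absolute value. For $T\in J$, the conditional law of $\tilde W$ dominates a fixed multiple of the law of $W$ restricted to $\mathcal W$. Lemmas 10(c) and 8(a) now give

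$$\operatorname{Var}\psi_\delta\ge c\Psi(\delta)-CP(|\delta'W^\circ|>\epsilon)\gtrsim n^{-1}.$$

Hence the eigenvalues of $\Omega_n$ are bounded away from zero and infinity.

*Step 5: the central limit theorem.* Since $|\zeta_n|\lesssim\epsilon_n$, Lindeberg's condition holds for $U_n$, and conditionally for $\hat U_n-U_n$. The conditional variance of the latter is $\Omega_n+o_p(1)$, because $nE|\zeta_n|^4\lesssim\epsilon_n^2$.

Put $\Gamma_n=\Sigma_n^{-1}\Omega_n\Sigma_n^{-1}$, and pass to subsequences on which $\Sigma_n$ and $\Omega_n$ converge. Weak convergence to a nonsingular normal law is uniform over $\mathcal C$ (Bhattacharya and Ranga Rao (1976)). Both conclusions follow from (15). ∎

#### 5.2.2 Planting Influential Observations

**Lemma 13** *Fix $C_1>0$ and $\lambda\ge1$. Let $u=u_n\in\mathbb R^d$, and let $\mathcal A=\mathcal A_n\subset\{T\in J,\ u'W>1\}$ be an event determined by $X$. Suppose that, for large $n$,*

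$$n\Psi(u)\le C_1\lambda,\qquad nP(\mathcal A)\ge\lambda/C_1.$$

*Put $g(\delta)=E[1\wedge(\delta'W)^2\,|\,\mathcal A]$.*

*(a) $\liminf_nP(g(\delta_n)\ge c)\ge e^{-C\lambda}$, where $c$ and $C$ do not depend on $\lambda$.*

*(b) The bootstrap is not consistent.*

**Proof.** *Step 1: the change of measure.* Let $\mathcal B$ be an event for one observation, with $p=P(\mathcal B)\gtrsim\lambda/n$, and let $Q=P(\cdot|\mathcal B)$. Fix an integer $N$. Choose $N$ sample positions uniformly at random. Draw the observations at these positions from $Q$ and the others from $P$, all independently. Call the resulting law $\mathbf P_N$.

Let $O$ be the overlap of two independent random $N$-subsets of $\{1,\dots,n\}$. The likelihood ratio of the planted sample with respect to $P^n$ has second moment

$$Ep^{-O}\le\sum_{l=0}^Np^{-l}E\binom Ol\le\sum_{l=0}^N\binom Nl\Big(\frac N{np}\Big)^l\le\exp\Big(\frac{N^2}{np}\Big).\tag{16}$$

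Thus, for fixed $N$, events whose probability vanishes under $P^n$ also have vanishing probability under $\mathbf P_N$. This remains true when the independent bootstrap indices are included.

In particular, under $\mathbf P_N$ the vectors $\delta_n$, $\hat\delta_n$ and $u$ lie in the ball $|\delta|\le n^{-1/4}$ with probability tending to one. The remainder in (9) is $o_p(1)$ on that ball, and so are the errors in maximizing $M_n$ and $\hat M_n$.

*Step 2: the criterion after planting.* Write $e_n=O_*(x)$ if, for each $\epsilon>0$, there is $C_\epsilon$ independent of $N$ and $\lambda$ such that

$$\limsup_n\mathbf P_N(|e_n|>C_\epsilon x)\le\epsilon.$$

Put $\mu(\delta)=\int\varphi(y,t;\delta'w)\,dQ$. Split the sum in (9) into unplanted and planted observations.

The bound (10) applies to the unplanted sum. This sum minus $n\Delta(\delta)$ therefore has supremum $O_*(1)$, and its value at $u$ is $O_*(\lambda)$.

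By (8) under $Q$, the planted sum equals $N(\int\psi_\delta\,dQ-E\psi_\delta)+O_*(\sqrt N)$, uniformly in $\delta$. On the ball $|\delta|\le n^{-1/4}$ we have $E\psi_\delta=-m\Delta(\delta)=o(1)$. By Lemma 10(a), also $\int\psi_\delta\,dQ=\mu(\delta)+o(1)$ there. Hence, uniformly on this ball,

$$M_n(\delta)\le N\mu(\delta)+O_*(\sqrt N),\qquad M_n(u)\ge N\mu(u)-O_*(\lambda+\sqrt N).\tag{17}$$

The first inequality also holds for $\hat M_n$. Indeed, the number of draws that hit planted observations is binomial with mean $N$, so it equals $N+O_*(\sqrt N)$. Condition on this number and apply the resampling version of (8) to each group.

*Step 3: proof of (a).* Take

$$\mathcal B=\mathcal A\cap\{\varphi(Y,T;u'W)\ge c_*\}.$$

By Lemma 10(c), $P(\mathcal B)\ge c_*P(\mathcal A)$. Consequently $\mu(u)\ge c_*$, and Lemma 10(a) gives $|\mu(\delta)|\lesssim g(\delta)^{1/2}$. Since $M_n(\delta_n)\ge M_n(u)-o_p(1)$, (17) yields

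$$CN\,g(\delta_n)^{1/2}\ge c_*N-O_*(\lambda+\sqrt N).$$

Choose $N=\lceil K\lambda\rceil$ with $K$ a sufficiently large constant. Then $\mathbf P_N(g(\delta_n)\ge c)\ge1/2$ for large $n$. By the Cauchy–Schwarz inequality and (16),

$$P(g(\delta_n)\ge c)\ge\tfrac14\exp\big(-N^2/(np)\big)\ge e^{-C\lambda}.$$

*Step 4: proof of (b).* Now take $\mathcal B=\mathcal A$. The planted responses follow the model, so Lemma 10(b) gives $\mu\le-cg$. By (17), both $g(\delta_n)$ and $g(\hat\delta_n)$ are $O_*(N^{-1/2})$. Since $g^{1/2}$ is even and subadditive, so is $g(\hat\delta_n-\delta_n)$.

Fix $\eta>0$, and let $\mathcal K_n$ be the closed convex hull of $\{g\le\eta\}$. By Carathéodory's theorem and subadditivity, $g\le(d+1)^2\eta$ on $\mathcal K_n$. We have shown that

$$\lim_{N\to\infty}\liminf_n\mathbf P_N(\hat\delta_n-\delta_n\in\mathcal K_n)=1.$$

Suppose that the bootstrap is consistent. Then

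$$\hat P(\hat\delta_n-\delta_n\in\mathcal K_n)-P(\delta_n\in\mathcal K_n)\to0$$

in probability under $P^n$, and hence under each $\mathbf P_N$. The second term is a nonrandom number. Take expectations under $\mathbf P_N$ and then let $N\to\infty$. This gives $P(\delta_n\in\mathcal K_n)\to1$. Since $\eta$ is arbitrary, $g(\delta_n)\to0$ in probability, which contradicts (a). ∎

#### 5.2.3 Proofs of Theorems 1–3

**Proof of Theorem 1.** The upper bounds follow from (11) and subadditivity.

For the last assertion, fix a subsequence and put $A_n=A(1/n)$. If (12) holds along the subsequence, Lemma 12 shows that $|A_n^{-1}\delta_n|\ge1$ with probability bounded away from zero. On that event, $n\Psi(\delta_n)\gtrsim1$.

If (12) fails, then along a further subsequence a fixed multiple $u$ of some column of $A_n$ satisfies $nP(u'W^\circ>1)\gtrsim1$ and $n\Psi(u)\lesssim1$. Apply Lemma 13(a) with $\lambda=1$ and $\mathcal A=\{T\in J,\ u'W>1\}$. The conclusion follows because $g\le\Psi/P(\mathcal A)\lesssim n\Psi$. ∎

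**Proof of Theorem 2.** Let $|u|\le1$, and confine $X_2,\dots,X_m$ to a bounded set of positive probability. For a sufficiently large constant $K$, the inequality $|u'W_1|>K(1+|T_1|)$ then implies $|u'B|\ge1\vee|D|$. By (2),

$$P\big(|u'W|>K(1+|T|)\big)\lesssim H(u).$$

This also holds for $|u|>1$, where $H(u)\ge1$. The squared Hellinger distance between the laws of one observation at $\theta_0$ and $\theta_0+\delta$ is therefore at most a constant times

$$E\Big[1\wedge\frac{(\delta'W)^2}{(1+|T|)^2}\Big]\lesssim\int_0^12rH(K\delta/r)\,dr\lesssim\Psi(\delta).$$

If $n\Psi(\delta)$ is small enough, the two sample laws are within $1/2$ in total variation. By subadditivity, the two events $\{\Psi(\tilde\theta-\theta)<\Psi(\delta)/4\}$ are disjoint. Their probabilities under the respective laws thus sum to at most $3/2$. ∎

**Proof of Theorem 3.** Suppose that (3) holds. For each column $u$ of $A_n=A(1/n)$ and each $\epsilon\in(0,1)$,

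$$P(|u'W^\circ|>\epsilon)=o(\Psi(u/\epsilon))=o(n^{-1}).$$

This is (12). The class $\mathcal C$ is invariant under nonsingular linear maps, so Lemma 12 gives (b) and consistency of the bootstrap.

Suppose that (3) fails. After changing signs if necessary, there are nonzero $u_l\to0$ with $P(u_l'W^\circ>1)\ge c\Psi(u_l)$. Along $n_l=\lfloor1/\Psi(u_l)\rfloor$, Lemma 13(b) applies with $\lambda=1$ and $\mathcal A=\{T\in J,\ u_l'W>1\}$. This completes (a).

For (c), first let $E|W^\circ|^2<\infty$. Then $\Psi(\delta)\asymp|\delta|^2$ near zero, and Lemma 12 applies with $A_n=n^{-1/2}I_d$. Lemma 9(a) and Fatou's lemma give $E[\rho|B|^2]<\infty$. Since $n^{1/2}\epsilon_n\to\infty$, dominated convergence shows that $\Sigma_n$ converges and that $n^{1/2}\zeta_n$ converges in $L^2$. Hence $\Gamma_n$ has a nonsingular limit.

Now let $E|W^\circ|^2=\infty$. Then $\{h:E(h'W^\circ)^2<\infty\}$ is a proper subspace. By Fatou's lemma, $n\Psi(n^{-1/2}h)\to\infty$ uniformly on compact sets disjoint from this subspace. By (11), every weak limit of $n^{1/2}\delta_n$ is supported on it. ∎

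### 5.3 Proofs of the Results in Section 3

**Proof of Proposition 4.** Since $\rho$ is bounded, the left side of (2) is $\lesssim P(|u'W|>4x)$ for a small constant $x>0$. The law of $W_b$ is dominated by a multiple of the law of $W_b^\circ$. Therefore

$$P(|u'W|>4x)\lesssim P(|u||W_a|>x)+P(|u||W_a^\circ|>x)+P(|u'W^\circ|>x).$$

Take $\xi=1+(|W_a|+|W_a^\circ|)/x$. ∎

**Proof of Theorem 5.** Assumption 2 holds because $f(t|w)=p_{d+1}(t-\theta_0'w)$.

*Step 1: coordinates.* Extend $u\in\mathbb R^d$ by $u_{d+1}=0$, and put $\gamma_l(u)=u_l-\beta_{0l}u_i/\beta_{0i}$ for $l\ne i$. The map $u\mapsto\gamma$ is a linear bijection of $\mathbb R^d$, and

$$u'W=\frac{u_i}{\beta_{0i}}T+\sum_{l\ne i}\gamma_lX^{(l)},\qquad \epsilon_{nl}=\frac{\gamma_l(\delta_n)}{\beta_{ni}}.\tag{18}$$

The first identity also holds with $(W,T,X)$ replaced by $(B,D,\tilde X)$, where $\tilde X=\sum_k c_kX_k$.

*Step 2: upper bounds.* A density bound of order $(1+|x|)^{-1-\alpha}$ is preserved under convolution. The components of $\tilde X$ are therefore independent and obey the same upper bounds as those of $X$.

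If $l\ne i$ is relevant, then $D-\beta_{0l}\tilde X^{(l)}$ is independent of $\tilde X^{(l)}$ and obeys the bound with index $\alpha_i$. Hence the joint density of $(D,\tilde X^{(l)})$ at $(r,x)$ is

$$\lesssim(1+|x|)^{-1-a_l}\qquad\text{for }|x|\ge C|r|.\tag{19}$$

If $l$ is irrelevant, then $\tilde X^{(l)}$ is independent of $D$, and (19) holds as well.

Let $u$ be small. By (18), the event $|u'B|\ge1\vee|D|$ implies $|\gamma_l\tilde X^{(l)}|\ge(1\vee|D|)/(2d)$ for some $l$. For irrelevant $l$, this has probability $\lesssim|\gamma_l|^{a_l}$. For relevant $l$ we have $a_l>1$, and (19) bounds the probability by a multiple of

$$|\gamma_l|^{a_l}\int(1\vee|r|)^{-a_l}dr\lesssim|\gamma_l|^{a_l}.$$

Next, $\rho_j\lesssim(1+|\tau_j-\theta_0'W_j|)^{-1-\alpha_{d+1}}$. Replace the density of $V_j$ by the one proportional to $(1+|x|)^{-1-\alpha_{d+1}}$. This preserves (19). Then $E[\rho_j\mathbf 1\{|u'B|>1\}]$ is bounded by a multiple of the density of $D$ at zero on the event $\{|u'B|>1\}$. Use (18) and (19) with $r=0$.

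Altogether, the left side of (2) is $\lesssim\sum_l|\gamma_l|^{a_l}$. The same calculation with $X$ in place of $\tilde X$ gives this bound for $P(|u'W^\circ|>1)$.

*Step 3: lower bounds.* For $a_l\le2$ and $y\ge1$, let

$$\mathcal A_l(y)=\{T\in J,\ y<X^{(l)}\le2y,\ |X^{(l')}|\le1\text{ for }l'\notin\{i,l\}\}.$$

Integrate first over $X^{(i)}$. This gives a factor $\gtrsim y^{-1-\alpha_i}$ if $l$ is relevant, and a factor $\gtrsim1$ otherwise. Thus $P(\mathcal A_l(y))\gtrsim y^{-a_l}$. On this event, $u'W=\gamma_lX^{(l)}+O(|u|)$. Taking $y=2/|\gamma_l|$ when $\gamma_l\neq0$, we obtain for small $u$

$$\sum_{l:\,a_l\le2}|\gamma_l|^{a_l}\lesssim P(|u'W^\circ|>1)\lesssim\sum_l|\gamma_l|^{a_l}.\tag{20}$$

Let $\xi$ be Pareto, with an index greater than 2 and no greater than any $a_l>2$. Then (2) holds for small $u$. It holds for all other $u$ because $H$ is bounded below there. This proves Assumption 3.

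*Step 4: rates and the bootstrap.* We have $\Psi(u)=\int_0^12rP(|u'W^\circ|>r)\,dr$. Apply (20) to $u/r$ for $r\ge C|u|$. The remaining part of the integral is $O(|u|^2)$, and $\Psi(u)\gtrsim|u|^2$. It follows that, near zero,

$$\Psi(u)\asymp|u|^2+\sum_{l:\,a_l=2}\gamma_l^2\log\frac1{|u|}+\sum_{l:\,a_l<2}|\gamma_l|^{a_l}.\tag{21}$$

The rates in (a) follow from (11), (18) and (21). Comparing (20) with (21) shows that (3) holds exactly when all $a_l\ge2$. This is the third statement in (b). By Theorem 3, it is equivalent to bootstrap consistency and implies asymptotic normality.

*Step 5: non-normality.* Suppose that $a_l<2$, and fix $x\ge1$. Put $y=n^{1/a_l}/x$. Choose $u$ with $\gamma_l(u)=2/y$ and all other $\gamma$-coordinates zero. Lemma 13 applies with $\mathcal A=\mathcal A_l(y)$, $\lambda=x^{a_l}$, and $C_1$ independent of $x$. Here $g(\delta)^{1/2}\le2y|\gamma_l(\delta)|+O(|\delta|)$, so

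$$\liminf_nP\big(n^{1/a_l}|\gamma_l(\delta_n)|\ge cx\big)\ge\exp(-Cx^{a_l}).$$

This gives (4). If $\theta_n$ were asymptotically normal, the tight sequence $n^{1/a_l}\gamma_l(\delta_n)$ would have a subsequential limit that is normal or degenerate. The last display excludes this, because $a_l<2$. ∎

**Proof of Theorem 6.** The function $\log f(t|w)$ is uniformly Lipschitz in $t$. Hence $f$ is uniformly bounded and Lipschitz, Assumption 2 holds, and $\rho_j\lesssim f(\tau_j|W_j)$.

The upper bound on $p$ is preserved under convolution. So the density of $(D,B)$ at $(r,b)$ is $\lesssim(1+|b|)^{-d-1-\alpha}$. Its integral over $|b|\ge(1\vee|r|)/|u|$ is

$$\lesssim|u|^{1+\alpha}(1\vee|r|)^{-1-\alpha}.$$

Setting $r=0$ bounds the first term of (2), and integrating over $r$ bounds the second. Both are $\lesssim|u|^{1+\alpha}$.

The density of $W^\circ$ is $\asymp(1+|w|)^{-d-1-\alpha}$, so $P(|u'W^\circ|>1)\asymp|u|^{1+\alpha}$ for small $u$. This proves Assumption 3. It also shows that $\Psi(u)$ has order $|u|^2$, $|u|^2\log(1/|u|)$ or $|u|^{1+\alpha}$, according as $\alpha>1$, $\alpha=1$ or $\alpha<1$.

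Theorems 1 and 3 now give every claim except non-normality for $\alpha<1$. For that, put $y=n^{1/(1+\alpha)}/x$. Apply Lemma 13(a) with $u=(1/y,0,\dots,0)$, $\lambda=x^{1+\alpha}$ and

$$\mathcal A=\{T\in J,\ u'W>1,\ |W|\le2y\}.$$

Then $g(\delta)\le4y^2|\delta|^2$, and the argument of Step 5 above applies to $n^{1/(1+\alpha)}\delta_n$. ∎

**Proof of Theorem 7.** Proposition 4 gives Assumption 3, and $\Psi(\delta)\asymp|\delta|^\alpha$ near zero. Put $b_n=n^{1/\alpha}$. By Theorem 1, $b_n\theta_n$ is tight. Let $\delta=h/b_n$ with $|h|\le K$.

*Step 1: reduction to an i.i.d. sum.* Choose $\nu\in(\alpha/2,1\wedge\alpha)$. By Lemma 10(a),

$$|\psi_\delta(z)-\varphi(y,t;\delta w)|\lesssim b_n^{-\nu}=o(n^{-1/2}).$$

The functions $\varphi(y,t;\delta w)$ are projections of half-space kernels. They are Euclidean for an envelope $C(1\wedge K|w|/b_n)$, which has norm $O(n^{-1/2})$. By (8), we may replace $\psi_\delta$ by $\varphi(y,t;\delta w)$ in $\mathbb S_n$, with a uniform error $o_p(1)$.

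Put $\ell(x)=-E[s\chi(x)]$. This function is continuous and satisfies $0\le\ell(x)\lesssim1\wedge x^2$. By independence,

$$\Delta(\delta)=E\ell(\delta B),\qquad-E\varphi(Y,T;\delta W)=\sum_kE\ell(c_k\delta W).$$

Each tail of $B$ equals the sum of the corresponding tails of the $c_kW_k$, up to $o(x^{-\alpha})$. The two displayed quantities therefore differ by $o(|\delta|^\alpha)$. By (9), uniformly in $|h|\le K$,

$$M_n(h/b_n)=\sum_{i\le n}\varphi(Y_i,T_i;hW_i/b_n)+o_p(1).$$

*Step 2: convergence.* Consider the terms with $|W_i|\le\epsilon b_n$. Their total mean is $O(\epsilon^{2-\alpha})$. By (8), the expected supremum of their centered sum is $O(\epsilon^{1-\alpha/2})$.

The other terms are governed by a marked point process that converges to the marked Poisson process on $\{|w|>\epsilon\}$. Their sum converges weakly in $C[-K,K]$ to the truncated Poisson sum. The two bounds pass to the Poisson sums over $\epsilon'<|w_k|\le\epsilon$. Thus $M$ exists and is continuous, and $M_n(\cdot/b_n)$ converges weakly to $M$ on compact sets.

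By Lemmas 9 and 11, $M_n(h/b_n)\le O_p(1)-c|h|^\alpha$ on $|h|\le K$, with a bound that does not depend on $K$. Hence $M(h)\to-\infty$ almost surely as $|h|\to\infty$, and $M$ attains its maximum.

*Step 3: uniqueness.* We use a perturbation argument of the kind developed by Cox (2020). Order the $w_k$ by decreasing modulus, and fix an integer $K$. Given the other points and all the marks, $w_k$ has a density. Moreover, $\max_{|h|\le K}M(h)$ is a Lipschitz function of $w_k$. It is therefore almost surely differentiable at $w_k$.

At a point of differentiability, the derivative equals $h\,\partial_v\varphi(Y_k,T_k;hw_k)$ for every maximizer $h$. So, almost surely, any two maximizers $h$ and $\tilde h$ satisfy

$$h\,\partial_v\varphi(Y_k,T_k;hw_k)=\tilde h\,\partial_v\varphi(Y_k,T_k;\tilde hw_k)\qquad\text{for all }k.$$

Now $w_k\to0$, and by Lemma 10(c) we have $\partial_v\varphi(Y_k,T_k;0)\ge c_*$ infinitely often. Since $\partial_v\varphi$ is uniformly Lipschitz in $v$, it follows that $h=\tilde h$.

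The argmax continuous mapping theorem (van der Vaart and Wellner (1996), Theorem 3.2.2) completes the proof. ∎
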